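# The Asymptotic Cost of Synchronizing Truck Platoons on Random Planar Trips

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trucks save fuel in platoons, but their different origins and destinations keep them from platooning all the time. We determine how much of the potential saving an optimal plan loses when $n$ trips have independent uniform endpoints in the unit square. Trucks may move freely in the plane and change platoons any number of times. The fuel cost is an arbitrary function of a bounded platoon size, and $g$ denotes the greatest common divisor of the most efficient sizes. Without time windows, we prove that the loss equals, up to $o(\sqrt n)$ in expectation, the cost of the cheapest network linking origins to destinations modulo $g$. For $g>1$, the loss is therefore asymptotic to a positive constant times $\sqrt n$. For two-truck platoons, it is asymptotic to the saving rate times the length of a minimum matching of the $2n$ endpoints. For $g=1$, as when pairs and triples save at the same rate, the expected loss of the entire fleet is only $\Theta(\log n)$. Under periodic, uniformly random time windows with flexibility $f\in[n^{-1/6},1]$, this becomes $\Theta(f^{-1}\log n)$.

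## 1 Introduction

A truck uses less fuel when it drives in a platoon. Ideally, every truck would take its shortest route and spend all of it in a platoon of the most efficient size. In reality, trucks make detours, drive alone, or drive in platoons of the wrong size. We call the resulting extra cost the *loss*. The loss of an optimal plan shows how many equipped trucks are needed before platooning reaches its potential, and what a legal limit on the platoon size costs.

Bhoopalam et al. (2020) study these questions for the platoon routing problem with at most $N$ trucks per platoon and $M$ platoons per trip. They solve the case $(N,M)=(2,1)$ by matching and analyze a single pair on the Euclidean plane. In their experiments, pairs obtain most of the savings, and the savings grow at a diminishing rate with truck density and time flexibility. The unrestricted optimum is harder to understand. A truck that changes platoons links the routes and schedules of all its partners, and these links can extend through the whole fleet.

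In this paper, we determine the asymptotics of this optimum for uniformly random trips on the Euclidean plane, with $M=\infty$ and any fixed $N$. The answer depends on the greatest common divisor $g$ of the most efficient platoon sizes. If only efficient platoons drive, then the number of trucks on each road is a multiple of $g$. This must fail next to every origin and destination when $g>1$. We show that, without time windows, this counting obstruction accounts for the entire leading term of the loss.

Our contributions are as follows. First, we prove that without time windows the loss is within $o(\sqrt n)$ of the value of a static network problem (Theorem 1). That problem ignores both the schedules and which destination belongs to which origin. The result holds for every cost function and gives a limit law for the loss. Second, we solve the pair case to leading order: its loss is given by a minimum matching of *endpoints* (Corollary 1). Third, we prove that the expected loss is $\Theta(\log n)$ when $g=1$, and we find its dependence on time flexibility in a periodic model (Theorem 2). In the cost model of Bhoopalam et al., allowing a third truck thus reduces the total loss from order $\sqrt n$ to order $\log n$.

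Section 2 discusses related work and Section 3 defines the problem. Section 4 treats general platoon costs and Section 5 the case $g=1$. Section 6 concludes.

## 2 Related literature

Most work on platoon routing is algorithmic. Larsson et al. (2015) prove NP-hardness, Luo and Larson (2022) alternate between routing and scheduling, and Xu et al. (2022) approximate the two-truck problem with speed planning. The effect of density has mainly been studied by simulation (van de Hoef et al. 2018) and, for ride-sharing, through empirically fitted scaling laws (Tachet et al. 2017).

Limit laws for random geometric optimization go back to Beardwood et al. (1959). Papadimitriou (1978) treats minimum matching, and Boutet de Monvel and Martin (1997) estimate its constant. Our last step in the proof of Theorem 1 is the standard partition argument of this theory (Yukich 1998). That argument does not apply directly to platooning, because trips are long and schedules must be compatible.

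Closest to our setting is the design of networks for traffic between points in the plane. Aldous (2008) finds growth exponents when link costs are a concave power of the flow. Aldous and Kendall (2008) show that a sparse system of lines provides routes with logarithmic excess length. Lemma 1 below is a variant of their construction. Networks with labels modulo $g$ are the one-dimensional chains of Fleming (1966); see Petrache and Züst (2014) for their relation to matching.

To our knowledge, none of these studies identifies the leading term of the loss for a platooning model, or the logarithmic regime.

## 3 Problem definition and properties

### 3.1 Problem definition

Truck $k\in\{1,\dots,n\}$ travels from $o_k$ to $d_k$, in the unit direction $e_k$. The $2n$ endpoints are independent and uniform in $\Omega=[0,1]^2$. A platoon of $j\le N$ trucks costs $c_j>0$ per unit distance, and a single truck costs $c_1=1$. Let $\rho=\min_j c_j/j$ and assume $\rho<1$. The sizes attaining this minimum are *efficient*, and $g$ is their greatest common divisor.

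A *plan* is a finite sequence of moves that takes every truck to its destination. In a move, at most $N$ trucks standing at one point drive straight to another point. Trucks may wait. The *loss* of a plan is its cost minus $\rho\sum_k|d_k-o_k|$, and $L_n$ is the infimum of the loss over all plans. We add time windows in Section 5.

A *convoy* is any number $j$ of trucks that drive together, divided optimally into platoons and single trucks. Its *waste* per unit distance is
$$\kappa(j)=\min\Big\{\sum_i(c_{j_i}-\rho j_i):\ \sum_i j_i=j,\ 1\le j_i\le N\Big\}.$$
For $\ell\in\mathbb Z_g$, let $\bar\kappa(\ell)=\min\{\kappa(j):j\equiv\ell\}$.

A *network* $D$ is a finite family of directed segments $[z,z']$ with labels $\ell\in\mathbb Z_g$. Its cost is $\sum\bar\kappa(\ell)|z'-z|$. Its *boundary* $\partial D$ is the $\mathbb Z_g$-valued function on the plane to which each segment contributes $\ell$ at $z'$ and $-\ell$ at $z$. Define
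$$Z_n=\inf\{\operatorname{cost}(D):\ \partial D\text{ is }+1\text{ at each }d_k,\ -1\text{ at each }o_k,\text{ and }0\text{ elsewhere}\}.$$

Two cost structures are common.

- Bhoopalam et al. (2020) take $c_j=\rho j$ for $j\ge2$. Then $g=2$ if $N=2$, and $g=1$ if $N\ge3$.
- If only followers save a fraction $\eta\in(0,1)$, then $c_j=1+(j-1)(1-\eta)$. Here $g=N$ and $\bar\kappa(\ell)=\eta(N-\ell)/N$ for $0<\ell<N$.

Implied constants may depend on $c_1,\dots,c_N$. "With high probability" means with probability $1-O(n^{-2})$. Driving alone loses $O(n)$, so the exceptional events do not affect our expectations.

### 3.2 Basic properties

**Property 1** *There is a constant $K$ such that $\kappa(j)=\bar\kappa(j \bmod g)$ for all $j\ge K$. In particular, $\kappa$ is bounded. The function $\bar\kappa$ is subadditive and vanishes only at $0$.*

*Proof.* The values of $\kappa$ are sums of finitely many fixed nonnegative numbers, so the minimum defining $\bar\kappa$ is attained. A value is zero only if $j$ is a sum of efficient sizes. Every large multiple of $g$ is such a sum, and adding it to a convoy adds no waste. Subadditivity follows by joining convoys. □

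For a unit vector $e$, the *detour* of a displacement $w$ is $\psi_e(w)=|w|-e\cdot w\ge0$.

**Property 2** *The loss of a plan is the sum over its moves of*
$$(c_j-\rho j)|w|+\rho\sum_{k\text{ in the move}}\psi_{e_k}(w),$$
*where $w$ is the displacement and $j$ the number of trucks. Hence $L_n\ge Z_n$.*

*Proof.* The displacements of truck $k$ sum to $d_k-o_k$, which gives the identity. Labelling each move by $j\bmod g$ gives a feasible network whose cost is at most the sum of the first terms. □

**Property 3** *For $t>0$, any vector $\xi$ and unit vectors $e,e'$,*
$$\psi_e(te+\xi)\le\min\{2|\xi|,\ |\xi|^2/2t\},\qquad \psi_{e'}(w)\le2\psi_e(w)+|w||e-e'|^2.$$

*Proof.* For the first bound, use the triangle inequality and $\sqrt{1+x}\le1+x/2$. For the second, use $\psi_e(w)=\frac12|w|\,\big|w/|w|-e\big|^2$. □

**Property 4** *A $\mathbb Z_g$-valued function with sum zero on the vertices of a tree is the boundary of a labelling of that tree. Any $m$ points in a square of side $s$ have a spanning tree of length $O(s\sqrt m)$.*

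*Proof.* Remove leaves one at a time for the first claim. The second is due to Few (1955). □

## 4 The loss for general platoon costs

**Theorem 1** *Without time windows, $\mathbb E|L_n-Z_n|=o(\sqrt n)$. Moreover, there is a constant $\beta$, depending on the costs, such that $\mathbb E|L_n/\sqrt n-\beta|\to0$. It is positive if and only if $g>1$.*

**Corollary 1** *For two-truck platoons without time windows,*
$$\mathbb E\,|L_n-(1-\rho)\mathrm{MM}_n|=o(\sqrt n),$$
*where $\mathrm{MM}_n$ is the length of a minimum perfect matching of all $2n$ endpoints.*

*Proof.* Here $g=2$ and $\bar\kappa(1)=1-\rho$. In a feasible network, the segments labelled $1$ form a graph whose odd vertices are the endpoints. This graph contains edge-disjoint paths that pair them up. Conversely, every perfect matching is a feasible network. Thus $Z_n=(1-\rho)\mathrm{MM}_n$. □

Numerical estimates of the matching constant suggest $\beta\approx0.44(1-\rho)$ in this case.

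By Property 2, we need a plan that wastes fuel almost only on a near-optimal network and makes almost no detours. We first route the trucks without regard to that network. A small reserve of trucks then corrects the traffic counts modulo $g$, by splitting and rejoining around thin triangles. This works for trucks with similar directions, and we then couple the different directions.

### 4.1 Roads and triangles

A *leg* is a directed segment in $\Omega$ assigned to a truck. A family of legs, at most one per truck, is *driven with loss $x$* if the trucks get from start to end at a cost of at most $x$ plus $\rho$ times the total length. In boundaries, legs have label $1$. A segment is *eastbound* if it points to the right and has absolute slope at most $2$. All statements below also hold after rotations by multiples of $90^\circ$.

Order the points of the plane by $x$, breaking ties by $y$. Increasing polygonal routes can always be synchronized: subdivide them at all vertices and execute the edges in the order of their tails. All trucks on an edge then form one convoy.

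Set $\alpha=1/1000$, $\lambda=\Theta(n^{-1/2+\alpha})$ and $\delta=\Theta(n^{-2/5})$, with $1/\delta$ and $\delta/\lambda$ integers. The *grid* divides the plane into *boxes* of side $\lambda$, which we group into *blocks* of side $\delta$. The next two lemmas are proved in Appendix A.

**Lemma 1** *For $0<h\le1/2$, there is a family of lines, called roads, with length $O(h^{-1}\log(1/h))$ within distance $O(1)$ of $\Omega$ and with the following property. Every eastbound leg has an increasing route of bounded slope that*

1. *stays within $O(\sqrt h)$ of the leg and has detour $O(h\log(1/h))$;*
2. *follows roads, apart from a first and a last segment of length $O(h)$.*

*For $h=n^{-1/2-\alpha}$, we may also require that each box within distance $1$ of $\Omega$ meets $O(n^{2\alpha}\log n)$ roads.*

Since $\kappa$ is bounded, taking $h=\Theta(m^{-1/2})$ in each of the four directions shows that
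$$\text{any } m\le n \text{ legs can be driven with loss } O(\sqrt m\log n).\tag{1}$$

For points $z<z'<z''$, define the *triangle*
$$\langle z,z',z''\rangle=[z,z']+[z',z'']-[z,z''].$$
Its *energy* in a direction $e$ is the sum of $\psi_e$ over these three segments.

**Lemma 2** *Let $\Gamma$ be a $\mathbb Z_g$-combination of at most $P\ge2$ increasing segments in a box, with $\partial\Gamma=0$. Suppose that the segments have bounded slope, except for some of total length $A$. Then $\Gamma$ is a $\mathbb Z_g$-combination of $O(P^2)$ triangles within distance $O(\lambda)$ of the box. Each triangle has a rightward direction of bounded slope, and their total energy in these directions is $O(A+\lambda\log P)$. Every segment of $\Gamma$, even one with coefficient zero, is a side of one of the triangles.*

### 4.2 Trucks with similar directions

A family of legs and a network are *sparse* if each segment of the network lies within a box, and each box contains $O(n^{2\alpha})$ segments and leg endpoints. A *reserve* is a set of $\lceil n^{1-\alpha}\rceil$ trucks, chosen by index.

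**Lemma 3** *With high probability, a reserve has the following property. Take any sparse eastbound legs of other trucks and any sparse eastbound network $D$. Suppose that their boundaries differ at no more than $u$ points off the grid. Then the legs and the trips of the reserve can be driven with loss at most*
$$\operatorname{cost}(D)+O(\sqrt u)+o(\sqrt n).$$
*The constant in $O(\sqrt u)$ depends only on the costs.*

We call such a plan a *sweep*.

*Proof.* **Step 1: Finding the triangles.** Route the legs by Lemma 1 with $h=n^{-1/2-\alpha}$. The total detour is $o(\sqrt n)$. Let $\Phi$ be the sum of the routes. Call a box of $\Omega$ *inner* if its distance to $\partial\Omega$ is at least $n^{-3\alpha}$.

Take the parts of $\Phi$ and $-D$ in the interior of an inner box $Q$. They lie on $O(n^{2\alpha}\log n)$ lines. After subdividing at all crossings and endpoints, and adding labels on identical segments, we have $O(n^{4\alpha}\log^2n)$ segments. Their boundary is supported on the sides of $Q$ and on $u_Q$ interior points, where $\sum_Qu_Q\le u$. By Property 4, we can cancel it along a tree of length $O(\lambda+\lambda\sqrt{u_Q})$. Call the result $\Gamma_Q$, so that $\partial\Gamma_Q=0$.

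Apply Lemma 2 to $-\Gamma_Q$ with $P=n^{5\alpha}$. By Cauchy–Schwarz, the total energy over all inner boxes is
$$O(\lambda^{-1}\log n+\sqrt u)=O(\sqrt u)+o(\sqrt n).\tag{2}$$

**Step 2: Assigning triangles to the reserve.** A *track* is a line of bounded slope, with slope and intercept in $\delta\mathbb Z$, that passes within $\delta$ of an inner box. Its *course* is the part in $\Omega$ at distance at least $n^{-3\alpha}/2$ from $\partial\Omega$.

Each triangle draws one of the $\lceil1/(P\delta)\rceil$ track slopes nearest to its direction, independently and uniformly. It is assigned to the track with that slope that is nearest to the center of its box. Put $\sigma=n^{-30\alpha}$. Over an $x$-interval of length $3\sigma$, a track passes within $O(\delta)$ of $O(\sigma\delta/\lambda^2)$ boxes. The expected number of triangles that it receives there is
$$O(\sigma\delta\lambda^{-2}\cdot P^2\cdot P\delta)=O(n^{1-15\alpha}\delta^2).$$
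By the Chernoff bound, some outcome satisfies this bound for all tracks and intervals.

Assign a reserve truck to a track if two conditions hold. Its slope and intercept must round to those of the track. Also, its origin must precede the course, and its destination follow it, by an $x$-distance between $cn^{-3\alpha}$ and $2cn^{-3\alpha}$, for a small constant $c$. These conditions have probability $\Omega(n^{-9\alpha}\delta^2)$. Indeed, the change of variables from slope and intercept to the two $y$-coordinates has Jacobian $|x(d_k)-x(o_k)|=\Omega(n^{-3\alpha})$. With high probability, every track therefore receives $\Omega(n^{1-10\alpha}\delta^2)$ trucks.

Group these trucks into convoys of a fixed size $K'\ge2K+g$ that is divisible by $g$. Going from left to right, greedily give the triangles of each track to its convoys, so that those of one convoy are at least $3\sigma$ apart in $x$. The two counts above show that there are enough convoys.

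**Step 3: Driving.** Each convoy follows its course. It leaves the track at $x$-distance $\sigma$ before each of its triangles and returns at $x$-distance $\sigma$ after it. At a triangle $\langle z,z',z''\rangle$ with coefficient $\ell$, it sends $j\equiv\ell$ trucks through $z'$ and the other $K'-j$ directly to $z''$. We choose $j$ so that both groups have at least $K$ trucks. All routes are increasing, so they can be synchronized with $\Phi$.

Before and after this, the reserve trucks drive to and from their courses, and unused ones drive their whole trips. By (1), this loses $o(\sqrt n)$. By Property 3, joining and following a course adds a detour of $O(\delta^2n^{3\alpha})$ per truck. Each triangle adds a constant times its energy, plus $O(\delta^2/\sigma+\lambda/P^2)$. There are $O(P^2/\lambda^2)$ triangles, so by (2) all detours sum to $O(\sqrt u)+o(\sqrt n)$.

It remains to bound the waste. Modulo $g$, the traffic is $\Phi-\sum_Q\Gamma_Q$. Let $E$ consist of the grid near $\Omega$, the trees of Step 1, and the parts of the routes of the legs outside the inner boxes. The length of this set is
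$$O\big(\lambda^{-1}+\sqrt u+n^{-3\alpha}\lambda^{-1}n^{2\alpha}\log n+nh\big)=O(\sqrt u)+o(\sqrt n),$$
and so is the waste on it. Outside $E$, each used edge carries at least $K$ trucks, since it lies on the path of a reserve convoy or on a triangle. Its traffic is congruent to the total label of $D$ in the inner boxes, and to zero elsewhere. By Property 1, the waste outside $E$ is at most $\operatorname{cost}(D)$. □

### 4.3 Trucks with arbitrary directions

Fix a small $\varepsilon>0$ with $1/\varepsilon$ an integer, and an integer $R$. We choose $\delta$ so that $\Omega_\varepsilon=[\varepsilon,1-\varepsilon]^2$ is a union of blocks. From now on, $o(\cdot)$ terms and the constant in the definition of sparsity may depend on these fixed parameters.

Set aside a pool of $\lceil\varepsilon n\rceil$ trucks by index. A truck in the pool is a *messenger* if its trip has length at least $\varepsilon/2$ and its direction is within $10^\circ$ of northeast, northwest or southwest. Write $z_k(\tau)=(1-\tau)o_k+\tau d_k$. For $1\le t\le R+1$, the $t$-th *rest point* of a messenger is the first point of the grid on its trip after $z_k(t/(R+2))$. The density of $z_k(\tau)$ is at most $4$, so with high probability each box contains $O(n^{2\alpha})$ rest points.

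**Lemma 4** *There is $c(\varepsilon)>0$, independent of $R$, such that with high probability the following holds for each $t\le R$. Take sparse legs of other trucks and a sparse network $D$, with arbitrary directions. Let $V$ be the set of endpoints of these legs and segments that are off the grid. Suppose that, after deleting $u$ points from $V$,*

1. *the remaining points lie in $\Omega_\varepsilon$, with at most $c(\varepsilon)n\delta^2$ in each block;*
2. *the legs and $D$ have the same boundary at the remaining points.*

*Then, using four reserves, we can drive the legs and advance all messengers from rest point $t$ to rest point $t+1$ with loss at most $\operatorname{cost}(D)+O(\sqrt u)+o(\sqrt n)$.*

We call such a plan a *round*.

*Proof.* Divide the legs into $F_1,\dots,F_4$ and the network into $D_1,\dots,D_4$, according to whether a direction is nearest to east, north, west or south. We run four sweeps in this order. At a remaining point $v$, let
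$$\chi_i(v)=\sum_{j\le i}(\partial D_j-\partial F_j)(v)\in\{0,\dots,g-1\}.$$
Then $\chi_0(v)=\chi_4(v)=0$.

For $i=1,2,3$, we park $\chi_i(v)$ messengers at $v$ between sweeps $i$ and $i+1$. We take them from the diagonal between these two directions, among those whose point $z_k((t+\frac12)/(R+2))$ lies in the block of $v$. The change of variables $(o_k,d_k)\mapsto(z_k(\tau),d_k-o_k)$ has Jacobian one. Considering trips of length between $\varepsilon/2$ and $\varepsilon$ shows that each block of $\Omega_\varepsilon$ has $\Omega(\varepsilon^3n\delta^2)$ such messengers per diagonal, with high probability. This suffices when $c(\varepsilon)$ is small.

A chosen messenger drives from its rest point to $v$ in sweep $i$, and on to its next rest point in sweep $i+1$. For large $n$, both legs have admissible slopes. The stop adds $O(\delta^2R/\varepsilon)$ to its distance. Other messengers advance directly in one of their two sweeps.

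At $v$, the legs of sweep $i$ now have boundary
$$\partial F_i(v)+\chi_i(v)-\chi_{i-1}(v)=\partial D_i(v).$$
Rest points lie on the grid. Lemma 3 therefore applies to each sweep, with at most $u$ discrepancies. □

### 4.4 Proof of Theorem 1

Given $\varepsilon$, we will choose a large integer $J$ and put $\gamma=\varepsilon/J^3$. We use $R=2J$ rounds and $8J+8$ reserves. A truck is *ordinary* if it is in neither the pool nor a reserve, and both its endpoints lie in $\Omega_\varepsilon$. With high probability, all but $O(\varepsilon n)$ trucks are ordinary, and each box contains $O(n\lambda^2)$ endpoints.

Four initial and four final sweeps, with empty networks, take the messengers to their first rest points and from their last ones. These sweeps also handle the other trucks that are neither ordinary nor in a reserve. By Lemma 3, they lose $O(\sqrt{\varepsilon n})+o(\sqrt n)$.

**Step 1: A sparse target network.** We construct a network $D_Q$ in each box $Q\subset\Omega_\varepsilon$ with three properties:

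- Inside $Q$, its boundary is $+1$ at ordinary destinations, $-1$ at ordinary origins and zero elsewhere.
- It has at most $C(\varepsilon)n\lambda^2$ segments.
- The costs satisfy $\sum_Q\operatorname{cost}(D_Q)\le Z_n+O(\sqrt{\varepsilon n})$.

By Property 4, removing the endpoints of the other trucks changes $Z_n$ by $O(\sqrt{\varepsilon n})$. Divide the boxes into squares of side $s=\Theta(1/(\varepsilon\sqrt n))$. Place a regular lattice of $\varepsilon^{-4}$ points in the interior of each square, and join each ordinary endpoint to the nearest lattice point. This costs $O(\varepsilon\sqrt n)$.

The number of possible patterns of boundary values on the lattice depends only on $\varepsilon$ and $g$. For each pattern, fix a network in the unit square that has this boundary in the interior and costs at most $1$ more than the infimum. Use scaled copies of these networks. A global network restricts to a candidate in every square, so their total cost is at most $Z_n+O(\sqrt{\varepsilon n})+O(1/s)$. Finally, move their remaining boundary along the sides of the squares to the sides of $Q$. This costs a further $O(1/s)=O(\varepsilon\sqrt n)$ in total.

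**Step 2: Rounds $1$ to $J$.** We cannot complete the trips box by box, because a truck's endpoints lie in different boxes. Instead, we first send each truck to another truck's destination, shortly before its own.

Color the columns of boxes cyclically with $J$ colors, taking $\delta/\lambda$ divisible by $J$. Let $p_k=(1-\gamma)d_k+\gamma o_k$. Round $t$ concerns the ordinary trucks whose origin has color $t$ and the ordinary destinations of color $t$. In each block, match as many as possible of these trucks with $p_k$ in the block to these destinations in the block. A matched truck drives to its matched point, and an unmatched truck drives to its own destination. By Property 3, the intermediate stop adds $O(\delta^2/(\gamma|d_k-o_k|))$ to a trip. In expectation, this sums to $o(\sqrt n)$.

Let $u_t$ count the unmatched trucks and destinations in round $t$. For an ordinary truck, $o_k$ and $d_k$ are independent and uniform in $\Omega_\varepsilon$. Given $o_k$, the point $p_k$ is uniform on a copy of $\Omega_\varepsilon$ that is scaled by $1-\gamma$ and contained in $\Omega_\varepsilon$. So the laws of $(o_k,p_k)$ and $(o_k,d_k)$ are within total variation distance $2\gamma$. If $p_k$ were replaced by $d_k$, the two counts in each block would have equal means. Both counts have standard deviation $O(\delta\sqrt n)$. Hence
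$$\mathbb Eu_t=O(\gamma n+\sqrt n/\delta).$$

Apply Lemma 4 with the networks $D_Q$ of color $t$. We delete the unmatched destinations and the destinations of unmatched trucks. The boundaries agree at all other points off the grid. Each block contains $O(C(\varepsilon)+1)n\delta^2/J$ remaining points, which is at most $c(\varepsilon)n\delta^2$ when $J$ is large.

**Step 3: Rounds $J+1$ to $2J$.** The remaining legs run between ordinary destinations, with at most one entering and one leaving each point. They form disjoint paths and cycles with at most $\sum_tu_t$ path ends. Using $O(\gamma n)$ cuts, divide them into pieces of at most $1/\gamma$ legs. Assign each piece to one of the last $J$ rounds, independently and uniformly.

Apply Lemma 4 with empty networks, deleting the path ends and cut points. By Hoeffding's inequality, each block contains $O(n\delta^2/J)$ points in each round with high probability. This is again small enough for large $J$.

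In all $2J$ rounds, the expected number of deleted points is $O(J\gamma n)+o(n)$ per round. Summing the losses and using Jensen's inequality gives
$$\mathbb EL_n\le\mathbb EZ_n+O(\sqrt{\varepsilon n})+O\big(J\sqrt{J\gamma n}\big)+o(\sqrt n)=\mathbb EZ_n+O(\sqrt{\varepsilon n})+o(\sqrt n).$$
The constant in the last $O(\cdot)$ does not depend on $\varepsilon$. Since $L_n\ge Z_n$, the first claim follows.

**Step 4: The limit.** Let $\zeta(t)$ be the expected least cost of a network in the unit square whose boundary is prescribed only in the interior, by independent Poisson samples of origins and destinations of intensity $t$. Divide $\Omega$ into $m^2$ squares, with $m=\lfloor\sqrt{n/t}\rfloor$. The sum of their least costs, with boundaries prescribed only in their interiors, is at most $Z_n$. By Property 4 applied to the sides of the squares, it is at least $Z_n-O(m)$.

Passing to Poisson samples of intensity $m^2t$ changes $O(\sqrt n)$ points in expectation, and hence changes the sum by $O(n^{1/4})$. The law of large numbers now gives
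$$\limsup_{n\to\infty}\mathbb E\big|Z_n/\sqrt n-\zeta(t)/\sqrt t\big|=O(t^{-1/2}).$$
Thus $\zeta(t)/\sqrt t$ converges to some $\beta$, and $Z_n/\sqrt n\to\beta$ in mean.

If $g=1$, then $Z_n=0$. If $g>1$, draw a disc around each endpoint with radius half the distance to the nearest other endpoint. The discs are disjoint, and every smaller concentric circle must be crossed by a segment with nonzero label. The expected sum of the radii is $\Omega(\sqrt n)$, so $\beta>0$. □

## 5 Special case: coprime efficient sizes

When $g=1$, every convoy of at least $K$ trucks has zero waste. In this case we can also include time windows.

Let trucks drive at unit speed, with a timetable that repeats with period $1$. Truck $k$ has earliest departure time $r_k$ and latest arrival time $r_k+|d_k-o_k|+f$. The $r_k$ are uniform on $[0,1)$ and independent of each other and of the trips. Distinct trucks can share a move if they start it at the same time modulo $1$. Let $L_n(f)$ be the infimum of the loss in this model.

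**Theorem 2** *Suppose $g=1$. Without time windows, $\mathbb EL_n=\Theta(\log n)$. With periodic time windows, uniformly for $n^{-1/6}\le f\le1$,*
$$\mathbb EL_n(f)=\Theta(f^{-1}\log n).$$

We prove both statements together. For the first, set $f=1$ and omit every condition on times. We write $\nu_k(z)=r_k+e_k\cdot(z-o_k)$. The *delay* of truck $k$ at $z$ is the current time minus $\nu_k(z)$. It never decreases and must remain in $[0,f]$. The parameters of Section 4 are no longer in use.

### 5.1 Constructing the routes

**Classes.** Extend each trip to a chord of $\Omega$ from $A$ to $B$. The point $(1-\tau)A+\tau B$ has *parameter* $\tau$. Let $s<t$ be the parameters of the origin and destination.

Classify trucks by the sides containing $A$ and $B$. For opposite sides, put $X=W=1$. For adjacent sides, also classify by the dyadic ranges of the distances from $A$ and $B$ to the common corner. Let $X\ge W$ be the upper ends of these ranges. Split each class into a constant number of parts, so that $A$ and $B$ range over segments of length at most $\varepsilon_0X$, for a small constant $\varepsilon_0$.

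Parametrize these segments affinely by $a,b\in[0,1]$. Choose axes so that $x(B)-x(A)\in[X/2,X]$ and $y$ varies by at most $W$. A Jacobian computation shows that $(a,b,s,t)$ has density $\Theta(w(t-s))$, where $w=(XW)^2$. For two chords in a class, put
$$\theta=(1-\tau)|a-a'|+\tau|b-b'|.\tag{3}$$
Their points with parameter $\tau$ differ by at most $\varepsilon_0X\theta$ in $x$. Each is within vertical distance $O(W\theta)$ of the other chord's line.

Let $C_0$ be a large constant. If $nwf<C_0$, the trucks of the class drive alone. Otherwise, let $I\ge0$ be the largest integer such that $\delta=2^{-I}$ satisfies $nwf\delta^2\ge C_0$.

**Waypoints.** Put $\tau_i=2^{i-1}$ for $i\le0$ and $\tau_i=1-2^{-i-1}$ for $i\ge0$. *Zone* $i$ is $[\tau_i,\tau_{i+1})$. Its length is $\Theta(u_i)$, where $u_i=2^{-|i|}$.

The waypoints of a truck are its two endpoints and one *inner* waypoint in each zone strictly between theirs. The parameters of inner waypoints are independent and uniform in the middle thirds of the zones. A leg between consecutive waypoints has *stage* $i$ if it starts in zone $i$. Each truck also draws an independent uniform color in $\mathbb Z_4$.

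**Cells.** For a stage $-I\le i\le0$, divide the range of $a$ into intervals of length $\delta$. Let $A_0$ be the position of $A$ at the left end of an interval. A *row* is specified by such an interval, together with the one of $\lceil8/f\rceil$ equal arcs that contains $\nu_k(A_0)\bmod1$. Divide each row into $u_i/\delta$ *cells*, using intervals of length $\delta/u_i$ for $b$. For $0<i\le I$, exchange the roles of $(a,A)$ and $(b,B)$.

A truck is *present* at stage $i$ if $[s,t]$ meets zone $i$. It is *eligible* if its color is $i\bmod4$ and it has inner waypoints in zones $i-1,\dots,i+2$. In a given cell, each of these events has probability $\Theta(w\delta^2f)$. A cell is *good* if it has at least $(4K+1)K$ eligible trucks. For large $C_0$, the Chernoff bound shows that any $r$ given cells of a row are all bad with probability at most $e^{-r}$.

**Convoys and passengers.** In each good cell, the eligible trucks of lowest index form $4K+1$ convoys of size $K$. A stage-$i$ convoy starts at its first member's waypoint in zone $i-1$ and ends at that member's waypoint in zone $i+2$. The other members adopt these two waypoints. The convoy's journey replaces its members' legs of stages $i-1$, $i$ and $i+1$. The colors ensure that these replacements never conflict.

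Assign each cell to the nearest good cell in its row, breaking ties to the left. The remaining stage-$i$ legs of its trucks become *passenger legs* of that good cell. If the row has no good cell, or if $|i|>I$, the legs are driven alone.

Sort the distinct waypoints of the passenger legs of a good cell by $x$. Two legs *conflict* if a waypoint of one is next to a waypoint of the other in this order. At most $K$ legs share a waypoint, so each leg conflicts with at most $4K$ others. We can thus distribute the legs over the $4K+1$ convoys without conflicts. Each convoy visits the waypoints of its passengers in order and carries each passenger between its two waypoints.

For small $\varepsilon_0$, (3) shows that the start and end of the convoy are at $x$-distance $\Omega(u_iX)$ before and after all these waypoints. It also shows that each passenger leg advances by $\Omega(u_iX)$ in $x$, unless it is an entire trip. The stages of a truck's successive rides increase, so we can execute the routes stage by stage.

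### 5.2 Bounding the loss and the delays

Fix a stage and write $u=u_i$. For a good cell, let $Y$ be the number of cells assigned to it plus the number of trucks present in them. For a bad cell, let $Y=0$. A run of $r$ bad cells has probability at most $e^{-r}$, and $r$ cells contain $O(r)$ present trucks in expectation. The Chernoff bound therefore gives $\mathbb P(Y>y)=O(e^{-cy})$ for some $c>0$.

The convoys have no waste. By (3), all their stops lie within vertical distance $O(Y\delta W)$ of the line of every truck on board. By Property 3, two consecutive stops at $x$-distance $G$ cause a detour of $O(Y^2\delta^2W^2/G)$ per truck.

Condition on $a$, $b$, $\nu_k\bmod1$, the color, and the zones of $s$ and $t$, for all trucks. This determines the convoys, the passenger legs of each cell, and $Y$. The parameters of any three distinct passenger waypoints then have joint density $O(u^{-3})$. Consecutive stops of a convoy are of one of three types.

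1. One is the start or end of the convoy. Then $G=\Omega(uX)$.
2. They are the two ends of one leg. Then $G=\Omega(uX)$, or the leg is an entire trip. In the latter case $\mathbb E[1/G]=O(1/(uX))$, because the density of $(s,t)$ is proportional to $t-s$.
3. Another passenger waypoint of the cell lies between them.

Three given waypoints span an $x$-distance of at most $y$ with probability $O((y/uX)^2)$. The reciprocal of their span thus has expectation $O(1/(uX))$. Summing over all triples, we obtain $\mathbb E\sum1/G=O(Y^3/(uX))$.

A convoy carries $O(Y)$ trucks, so the expected loss of a cell is
$$O\big(\mathbb E[Y^6]\,\delta^2W^2/(uX)\big).$$
There are $O(u/(\delta^2f))$ cells per stage and $O(\log n)$ stages. Hence the convoys of the class lose $O(W^2X^{-1}f^{-1}\log n)$ in expectation.

A truck has a stage-$i$ leg with probability $O(wu_i)$, and its length is $O(u_iX)$. Given that truck, the leg is driven alone with probability $O(e^{-u_i/\delta})$, by the bound on bad cells applied to the other trucks. These legs lose
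$$O\Big(nwX\sum_iu_i^2e^{-u_i/\delta}\Big)=O(nwX\delta^2)=O(X/f).$$
Every class, including those that drive alone, therefore has expected loss
$$O\big(W^2X^{-1}f^{-1}\log n+X\min\{nw,1/f\}\big).$$
Summing over dyadic $W\le X\le1$ gives $O(f^{-1}\log n)$.

It remains to meet the time windows. With high probability, every $Y$ is $O(\log n)$. Also, $(\delta W)^4\le\delta^2w=O(1/(nf))$. Put $\omega=C(nf)^{-1/4}\log^2n$ for a large constant $C$. By Property 3, a convoy journey without waiting adds at most $\omega$ to any delay. The same holds for a solo leg with an adopted waypoint. Other solo legs add no delay.

For stages $i\le0$, let $q_k\in[0,f/8]$ be the distance from $\nu_k(A_0)\bmod1$ to the upper end of its arc. For stages $i>0$, let $q_k$ be $f/4$ plus the corresponding distance for $\nu_k(B_0)$. Consider two trucks of a convoy with $i\le0$, at a stop $z$. Modulo $1$, the values $\nu_k(z)+q_k$ and $\nu_{k'}(z)+q_{k'}$ differ by
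$$(e_k-e_{k'})\cdot(z-A_0)=O\Big(\frac WX\cdot\frac{Y\delta}{u}\cdot uX\Big),$$
which is at most $\omega$ in absolute value. The case $i>0$ is symmetric.

Dispatch each stage-$i$ convoy when its first member has delay $q_k+5\omega(i+I+1)$, and let it drive without waiting. Every truck on board then has delay in
$$q_k+5\omega(i+I+1)+[-\omega,2\omega].$$
Between successive rides, a truck drives at most two solo legs with adopted waypoints. It is therefore on time for every ride. Its final delay is at most $3f/8+O(\omega\log n)$. This is at most $f$ for large $n$, since $f\ge n^{-1/6}$. The upper bounds follow.

### 5.3 The lower bound

Trucks that start near the edge of the region have few possible partners. We show that each dyadic distance from the edge contributes $\Omega(1/f)$ to the loss.

Put $\delta=c_0/\sqrt{nf}$ for a small constant $c_0$. For dyadic $u\in[n^{-1/4},1/8]$, put $\theta=\delta/u$ and $\mu_u=\delta^2/u$. Fix any plan. A truck is *forward* if the $x$-component of $e_k$ is at least $1/2$. It is *tame* at scale $u$ if its total detour is at most $\mu_u$, and *wild* otherwise.

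Suppose that a tame forward truck visits a point $z$ with $x(z)\le2u$. Write $z-o_k=pe_k+\xi$ with $\xi\perp e_k$. Since $\psi_{e_k}(z-o_k)\le\mu_u$, we have $|\xi|^2\le\mu_u(2p+\mu_u)$ and $p\ge-\mu_u/2$. If $p\ge0$, we also have $p/2-|\xi|\le2u$. As $\mu_u\le u$, it follows that $|p|=O(u)$ and $|\xi|=O(\delta)$.

Now suppose that two such trucks $k,k'$ are together at $z$, with $|e_k-e_{k'}|\le\theta$. Then $o_{k'}$ is within $O(u)$ of $o_k$ and within $O(\delta)$ of the line of $k$. Moreover, $r_{k'}$ is within $2f$ of $\nu_k(o_{k'})$ modulo $1$. Call $k'$ a *neighbor* of $k$ if it meets these conditions on direction, origin and time. They do not depend on the plan. Given $k$, they have probability $O(\theta\cdot u\delta\cdot f)=O(c_0^2/n)$.

A *test truck* has $x(o_k)\le u$ and $x(d_k)\ge1/2$, heads within $10^\circ$ of east, and has no neighbor. For small $c_0$, their number $T_u$ satisfies $\mathbb ET_u=\Omega(nu)$. Let $W_u$ be the number of wild trucks.

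Let $H(x)$ be the sum, over moves crossing the vertical line at $x$, of their loss per unit length in Property 2. The loss of the plan is at least $\int H(x)\,dx$. For a generic $x\in(u,2u)$, choose one eastward crossing of each tame test truck, and consider the move that contains it.

- If the move contains $j\ge2$ chosen crossings, the trucks' directions differ pairwise by more than $\theta$. The move then contributes $\Omega(j\theta^2)$ to $H(x)$.
- If it contains one, and that truck is alone or has a companion that is tame or not forward, the move contributes $\Omega(\theta^2)$.
- Otherwise, the move contains a wild forward truck.

A truck's eastward crossings outnumber its westward ones by at most one. Each westward crossing of a forward truck contributes $\Omega(1)$ to $H(x)$. So there are at most $W_u+O(H(x))$ moves of the third kind. We conclude that
$$T_u\le2W_u+O(H(x)/\theta^2).$$
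Multiplying by $\theta^2$ and integrating over $(u,2u)$ gives
$$\mu_uT_u\le2\mu_uW_u+O\Big(\int_u^{2u}H(x)\,dx\Big).$$
The numbers $\mu_u$ form a geometric sequence, so $\sum_u\mu_uW_u$ is at most twice the total detour. Summing over $u$, we find that every plan loses $\Omega(\sum_u\mu_uT_u)$. The expectation of this sum is $\Omega(n\delta^2\log n)=\Omega(f^{-1}\log n)$. This completes the proof of Theorem 2. □

## 6 Concluding remarks

We determined the loss of optimal platooning for uniformly random trips on the plane, with unrestricted changes of platoon. Without time windows, the leading term for $g>1$ is the cost of a static network modulo $g$. Detours and synchronization contribute only lower-order terms. For $g=1$, the loss is logarithmic, and under periodic time windows it is inversely proportional to the flexibility.

The potential savings are of order $n$, so these results agree with the observation that pairs capture most of them. They also show where the remainder goes. In the model of Bhoopalam et al. without time windows, pairs miss a fraction of order $n^{-1/2}$, whereas triples miss a fraction of order $(\log n)/n$. This gain requires coprime efficient sizes, and it disappears when only the largest platoon is efficient.

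Our results are asymptotic, and the plans behind Theorem 1 use long waits and many changes of platoon. For $g>1$ with time windows, $Z_n$ remains a lower bound, but we have not determined the loss. That case, the constant in Theorem 2, and extensions to road networks are directions for further research.

## A Roads and triangles on the Euclidean plane

**Proof of Lemma 1.** Consider the levels $\theta=1,1/4,1/16,\dots$ that are at least $\sqrt h$. For each level and each slope in $\theta\mathbb Z\cap[-4,4]$, take parallel roads with vertical spacing $h/\theta$ and an independent uniform shift. Each level has length $O(1/h)$ in a bounded region. The number of roads meeting a box is a sum of independent variables, each taking two consecutive integer values. Its mean is $O((\lambda/h)\log(1/h))$. The Chernoff bound gives the last claim of the lemma.

Take an eastbound leg over $0\le x\le X$, and measure heights vertically from its line. At each level, choose a road whose height is in $[0,h/\theta]$ at $x=0$ and grows at a rate in $[\theta,2\theta]$. Choose a second road in the same way from the other end. Let $F$ be the minimum of all these height functions and of $4x$ and $4(X-x)$. Then $F(0)=F(X)=0$, and the last level gives $0\le F=O(\sqrt h)$. The route is the path with height $F$.

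The function $4x$ can attain the minimum only if $4x\le h+2x$, so the first segment has length $O(h)$. A rising road of a level $\theta$ other than the last can attain the minimum only where it lies below the rising road of the next level. This requires
$$\theta x\le4h/\theta+\theta x/2,$$
and hence $x\le8h/\theta^2$. Its contribution to $\int(F')^2$ is therefore at most $32h$. The last level contributes $O(\theta^2)=O(h)$. The other end is symmetric. By Property 3, the detour is at most $\frac12\int(F')^2=O(h\log(1/h))$. □

**Proof of Lemma 2.** We may take $P$ to be a power of two. Let the box be $[-2\lambda,-\lambda]\times[0,\lambda]$, and put $b=\lambda/P$. Place *hubs* $H_j=(0,jb)$ for $|j|=O(P)$.

For a segment $[z,z']$ of bounded slope, choose a hub $H_j$ within $b$ of its line. In the direction of the segment, $\langle z,z',H_j\rangle$ has energy $O(b^2/\lambda)$. For any other segment, choose a hub within $b$ of the horizontal line through $z$. In the horizontal direction, the energy is then $O(|z'-z|+b^2/\lambda)$. These triangles have total energy $O(A+\lambda)$, and
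$$[z,z']=\langle z,z',H_j\rangle+[z,H_j]-[z',H_j].$$

Write $T_j(z)=\langle z,H_j,H_{j+1}\rangle$. Replacing $H_j$ by $H_{j+1}$ changes $[z,H_j]-[z',H_j]$ by $T_j(z')-T_j(z)$. We can thus replace every hub in this expression by $H_0$, at the expense of such terms. The terms $[z,H_0]$ cancel in the sum over $\Gamma$, because $\partial\Gamma=0$. For each $j$, it remains to decompose a combination of the $T_j(z)$ over at most $2P$ vertices $z$.

For $0\le l<\log_2P$, let
$$S_l=\{H_j-b(2^l,i):\ i\in\mathbb Z,\ |i|\le C2^l\},$$
with $C$ a sufficiently large integer. Give each vertex $z$ a parent $v$ in the highest of these sets, and each $z\in S_l$ with $l\ge1$ a parent $v\in S_{l-1}$. In both cases, choose $v$ within vertical distance $b$ of the segment $[z,H_j]$. Expanding the triangles verifies that
$$T_j(z)=T_j(v)+\langle z,v,H_{j+1}\rangle-\langle z,v,H_j\rangle.$$
Give the last two triangles the direction from $z$ to $H_j$. By Property 3, their energy is $O(b^2/\lambda)$ if $z$ is a vertex, and $O(b2^{-l})$ if $z\in S_l$.

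Apply this identity to the vertices and then to the sets $S_l$ in decreasing order, adding coefficients modulo $g$ at each parent. Each point is used once. The vertices contribute energy $O(b)$, and so does each set $S_l$, which has $O(2^l)$ points. We are left with $O(1)$ triangles $T_j(v)$ with $v\in S_0$. Each has diameter $O(b)$, and hence energy $O(b)$ in the horizontal direction.

Each of the $O(P)$ values of $j$ thus needs $O(P)$ triangles with total energy $O(b\log P)$. Summing over $j$ proves the lemma. □
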